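# The 3 edge-disjoint 3-paths polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the polyhedron of $K$ edge-disjoint paths with at most three edges between two nodes of a simple undirected graph, in the space with one variable per path. Botton, Fortz and Gouveia described it for $K=2$ and conjectured that exponentially many inequalities are needed already for $K=3$. We disprove this conjecture by giving an explicit complete description for $K=3$ with $O(n^4)$ inequalities, where $n+1$ is the number of nodes. We also show that, for every fixed $K\ge 2$, $O(n^{5K-5})$ inequalities suffice, and that complete graphs require $\Omega(n^{2K-2})$.

**Keywords** Network design, Hop constraints, Disjoint paths, Facets

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with an origin $o$, a destination $d$ and edge costs of arbitrary sign, and let $n=|V|-1$. We look for a cheapest set of $K$ edge-disjoint $o$–$d$ paths with at most $L$ edges each. In network design, disjointness protects a demand against link failures, while the hop limit bounds its delay. Throughout, $L=3$.

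Dahl and Gouveia [5] described the polyhedron of a single path. Huygens et al. [6] for $K=2$, and Bendali et al. [2] for all $K$, described the polyhedron of subgraphs that *contain* the required paths. This settles the problem for non-negative costs.

For general costs, Botton, Fortz and Gouveia [3] gave a complete description for $K=2$ in hop-indexed variables, which for $L=3$ amount to one variable per path. Their proof rests on the description of size-2 stable sets by Janssen and Kilakos [7]. On the basis of computer experiments, they conjectured that an exponential number of inequalities is necessary even for $K=3$.

We prove two results in the same space of variables.

- For $K=3$, six further classes of inequalities, each indexed by at most four nodes, complete the description (Theorem 2). The polyhedron for $K=2$ is a face of a polyhedron for $K=3$, so this extends the main theorem of [3].
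- For every fixed $K\ge2$, the largest number of facets lies between $\Omega(n^{2K-2})$ and $O(n^{5K-5})$ (Theorem 1). Thus the conjecture fails for every fixed $K$.

Section 2 recalls the formulation and Section 3 treats general $K$. Section 4 introduces the inequalities for $K=3$, and Section 5 proves that they suffice.

## 2 Formulation

Let $N=V\setminus\{o\}$. As in [3], the path $o-i-j-d$ is represented by the arc $(i,j)$, and the path $o-d$ by the loop $(d,d)$. We represent $o-i-d$ by the loop $(i,i)$, so our $x_{ii}$ is the variable $x_{id}$ of [3].

Two distinct arcs of $N\times N$ *conflict* if they have the same tail, have the same head, or are the reverse of each other. Otherwise they are *compatible*. Two paths are edge-disjoint exactly when their arcs are compatible. A *packing* is a set of pairwise compatible arcs, and a *$k$-packing* is one with $k$ arcs.

Let $P_K(n)$ be the convex hull of the incidence vectors of the $K$-packings in $N\times N$. The $K$ edge-disjoint 3-paths polyhedron $P_K(G)$ is the face of $P_K(n)$ on which the variables that represent no path of $G$ are zero. Conversely, $P_K(n-1)$ is a face of $P_K(G)$ when $G$ is complete. Since $P_K(n)$ is a face of $P_K(n+1)$, **we assume $K\ge2$ and $n\ge 7K$** unless stated otherwise.

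We write $R_i$ for the *row* of arcs with tail $i$, $C_j$ for the *column* of arcs with head $j$, and $\Gamma(e)$ for the set of arcs conflicting with $e$. For $i\ne j$, let
$$\Delta_{ij}=\{(i,i),(i,j),(j,i)\},\qquad g_{ij}(x)=x(R_i)+x(C_j)+x_{ji}.$$
The only arcs conflicting with both $(i,j)$ and $(j,i)$ are $(i,i)$ and $(j,j)$. Hence every arc outside $\Delta_{ij}$ is compatible with some arc of $\Delta_{ij}$.

All points of $P_K(n)$ satisfy
$$x(N\times N)=K,\tag{1}$$
$$x\ge 0,\tag{2}$$
$$x(R_i)\le 1,\qquad x(C_i)\le 1,\tag{3}$$
$$x(\Delta_{ij})\le 1.\tag{4}$$
For $K=2$, the theorem of [3] says that adding $g_{ij}(x)\le2$ gives a complete description.

**Lemma 1** *The affine hull of $P_K(n)$ is given by (1), and each inequality (2) defines a facet. Every other facet is defined by an inequality $wx\le z$, with $w\ge0$ and $z>0$, such that:*

1. *every packing with at most $K$ arcs has weight at most $z$;*
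2. *every arc belongs to a $K$-packing of weight $z$;*
3. *some $(K-1)$-packing has weight $z$.*

*Proof* Any two arcs are compatible with a common set of $K-1$ loops, which can be chosen to avoid a given third arc. This proves the first sentence.

Any other facet lies in no hyperplane $x_e=0$, which gives property 2. Using (1), shift $w$ so that its smallest entry is zero. Property 1 holds because smaller packings can be extended by loops, and $z>0$ because $w\neq0$. Property 3 follows by applying property 2 to an arc of weight zero. □

Given such an inequality, a packing is *tight* if it has at most $K$ arcs and weight $z$. An arc is *positive* if its weight is positive, and a packing is *positive* if all its arcs are. Property 1 gives two rules.

- **(E1)** If a tight packing is extended to a packing with at most $K$ arcs, the result is tight and the added arcs have weight zero.
- **(E2)** If the arcs of two tight packings, counted with multiplicity, are redistributed into two packings with at most $K$ arcs each, both are tight.

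## 3 Properties of the polyhedron for any K

We first show that a facet distinguishes only a bounded number of nodes. Bounded kernels were used in a similar spirit by Chan and Lau [4] for the clique inequalities of hypergraph matchings.

**Lemma 2** *For $wx\le z$ as in Lemma 1, there is a set $U$ of $5K-5$ nodes such that $w_{ij}$ depends only on the images of $i$ and $j$ when $N\setminus U$ is shrunk to a single node.*

*Proof* Let $k=K-1$. Take a tight $k$-packing, with set of tails $I$ and set of heads $J$. Put $t=|I\cap J|$ and $Y=N\setminus(I\cup J)$. By (E1), a positive arc with an end in $Y$ goes from $I$ to $Y$ or from $Y$ to $J$.

Consider the sets of arcs from $I$ to $Y$ that have distinct heads, with two arcs leaving each node of $I\cap J$ and one leaving each node of $I\setminus J$. Let $M$ be a heaviest such set. Define $M'$, from $Y$ to $J$, symmetrically. Together they touch at most $(2k-t)+2(k+t)\le5k$ nodes. Let $U$ be a set of $5k$ nodes containing these.

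Fix $i\in I$. Among the heaviest positive packings that have at most $k$ arcs and miss $R_i$, choose $T$ with the fewest arcs having an end outside $U$. We claim that $T$ has no such arc.

Suppose $(i_0,y_0)\in T$ with $y_0\notin U$. For each $v\in I$, choose an arc $m_v\in M$ leaving $v$ whose reverse is not in $T$. This is possible because $T$ has at most one arc from $Y$ to $v$, and none if $v\notin J$.

Both $T$ and $\{m_v:v\in I\}$ are matchings between tails and heads. The alternating path starting at $y_0$ consists of arcs
$$(i_s,y_s)\in T,\qquad m_{i_s}=(i_s,y_{s+1}),\qquad s=0,\dots,\ell,$$
where $y_{\ell+1}$ is not a head of $T$. Replacing the arcs $m_{i_s}$ by the arcs $(i_s,y_s)$ in $M$ gives another candidate for $M$. So the former weigh at least as much as the latter.

The opposite replacement in $T$ gives a packing, by the choice of the $m_v$. After deleting arcs of weight zero, it contradicts the choice of $T$. An arc $(y_0,j_0)$ with $y_0\notin U$ is excluded in the same way using $M'$. That replacement changes only tails in $Y$, so $R_i$ is still missed. This proves the claim.

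For $y\notin U$, the set $T\cup\{(i,y)\}$ is a packing, so $w_{iy}\le z-w(T)$. Property 2 of Lemma 1 gives the reverse inequality. Thus $w_{iy}$ does not depend on $y\notin U$. The same holds for $w_{yj}$ with $j\in J$. All other arcs with an end outside $U$ have weight zero. □

The next lemma serves to recognize facets.

**Lemma 3** *Let $fx\le b$ be valid for $P_K(n)$, with $f\ge0$, $b>0$ and at most $2K$ loops in the support of $f$. Let $\mathcal S$ be the family of packings $S$ with $|S|\le K$ and $f(S)=b$. The inequality defines a facet if:*

*(i) every arc outside the support is compatible with a $(K-1)$-packing in $\mathcal S$;*

*(ii) every vector that vanishes outside the support and gives equal weight to all members of $\mathcal S$ is a multiple of $f$.*

*Proof* The face is proper, since there are $K$ loops outside the support. Let $wx$ be constant on it. For two arcs $e,e'$ outside the support, some loop $\ell$ outside the support is compatible with both packings given by (i). Hence $w_e=w_\ell=w_{e'}$.

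After subtracting a multiple of (1), $w$ vanishes outside the support. Members of $\mathcal S$ can be completed to $K$-packings by loops outside the support, so (ii) makes $w$ a multiple of $f$. □

**Proposition 1** *Let $I',J'$ be disjoint sets of $K-2$ nodes, and let $i,j$ be two further nodes. Put $I=I'\cup\{i\}$ and $J=J'\cup\{i\}$. Then*
$$x(I\times J)+x_{ij}+x_{ji}\le K-1\tag{5}$$
*defines a facet of $P_K(n)$.*

Without the cardinality constraint, these inequalities are known. They are special cases of inequalities of Klein [8] for bipartite matchings with one linearized product (see Walter [9]). They are also related to Balas's odd closed alternating trail inequalities [1].

*Proof* A packing contains at most one of $(i,j)$ and $(j,i)$, and each blocks a row or a column of $I\times J$. This gives validity.

For (i), let $e=(u,v)$ lie outside the support.

- If $u\in I'$, take $(j,i)$ and a perfect matching from $I\setminus\{u\}$ to $J'$. The case $v\in J'$ is symmetric.
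- If $u\in J'$ and $v\in I'$, take $(j,i)$ and a perfect matching from $I\setminus\{v\}$ to $J'$.
- Otherwise, take a perfect matching from $I'$ to $J'$ and an arc of $\Delta_{ij}$ compatible with $e$.

Condition (ii) is immediate for $K=2$. For $K\ge3$, let $p\in I'$ and $q\in J'$, and fix a perfect matching from $I'\setminus\{p\}$ to $J'\setminus\{q\}$. It is completed to a member of $\mathcal S$ by any two cyclically consecutive arcs of
$$(i,j),\ (p,i),\ (i,q),\ (j,i),\ (p,q),$$
and also by $(i,i)$ and $(p,q)$. As the cycle is odd, all six arcs have the weight of $(i,j)$. □

For $|U|=5K-5$, let $x/U$ be obtained from $x$ by shrinking $N\setminus U$ to one node and adding the variables that become identified. Let $\Pi_K$ be the image of $P_K(n)$ under this map. A $K$-packing touches at most $2K$ nodes, so $\Pi_K$ depends only on $K$.

**Theorem 1** *Fix $K\ge2$. For $n\ge7K$,*
$$P_K(n)=\{x\ge0:\ x/U\in\Pi_K\text{ for all }U\subseteq N\text{ with }|U|=5K-5\}.$$
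*For every graph, $P_K(G)$ has $O(n^{5K-5})$ facets. For complete graphs it has $\Omega(n^{2K-2})$ facets.*

*Proof* A point of the right-hand side satisfies (1) and (2). By Lemma 2, every remaining facet inequality is a valid inequality for $\Pi_K$ applied to some $x/U$. This proves the identity. The upper bound follows because $\Pi_K$ is fixed and a face of a polytope has no more facets than the polytope.

Two non-negative coefficient vectors, each with a zero entry, define the same facet only if they are proportional. So the $\Omega(n^{2K-2})$ facets (5) of $P_K(n-1)$ are distinct. □

## 4 Valid inequalities for K=3

For distinct nodes $i,j,p,q$, consider the inequalities
$$x(\Delta_{ij})+x_{iq}+x_{pi}+x_{pq}\le2,\tag{6}$$
$$g_{ij}(x)+x(R_p)-x_{pj}\le3,\tag{7}$$
$$g_{ij}(x)+x(C_p)-x_{ip}\le3,\tag{8}$$
$$g_{ij}(x)+x(\Delta_{pq})\le3,\tag{9}$$
$$2g_{ij}(x)+g_{pq}(x)-x_{iq}-x_{pj}\le6,\tag{10}$$
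$$g_{ij}(x)+g_{pq}(x)-x_{pj}\le4.\tag{11}$$
Classes (7) and (8) are indexed by $i,j,p$ only. After cancellation, all coefficients are non-negative.

**Proposition 2** *Inequalities (6)–(11) are valid for $P_3(n)$, for every $n$.*

*Proof* Inequality (6) is (5) for $K=3$.

On a packing, $g_{ij}$ equals 2 if $(i,j)$ is present, and otherwise counts the arcs in $\Gamma(i,j)$. Inequalities (7)–(10) have the form $g_{ij}+h\le3$, where $h$ is one of
$$x(R_p)-x_{pj},\qquad x(C_p)-x_{ip},\qquad x(\Delta_{pq}),\qquad \tfrac12\bigl(g_{pq}(x)-x_{iq}-x_{pj}\bigr).\tag{12}$$
Each $h$ is supported on arcs compatible with $(i,j)$. It is at most 1 on packings with at most two arcs, and at most $3/2$ on 3-packings. So on a 3-packing we have $h=0$ if $g_{ij}=3$, $h\le1$ if $g_{ij}\in\{1,2\}$, and $h\le3/2$ if $g_{ij}=0$.

In (11), the arcs $(i,j),(p,q),(i,q)$ have coefficient 2, and all others have coefficient at most 1. A violating 3-packing would contain two of these three arcs, hence $(i,j)$ and $(p,q)$. Its third arc would then have coefficient 0. □

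**Proposition 3** *For $n\ge21$, inequalities (2)–(4) and (6)–(11) define distinct facets of $P_3(n)$.*

*Proof* Distinctness follows as in Theorem 1. Classes (2) and (6) have been treated, and Lemma 3 applies directly to (3) and (4).

Consider $g_{ij}+h\le3$. An arc outside the support is compatible with $(i,j)$ and with some arc of coefficient 1 in $h$. This gives (i).

For (ii), let $w$ give weight $z$ to all members of $\mathcal S$. Fix an arc of coefficient 1 in $h$ with no end in $\{i,j\}$, and let $\Lambda$ consist of the arcs of $\Gamma(i,j)$ compatible with it. Every compatible pair in $\Lambda$ weighs $w_{ij}$. The compatibility graph on $\Lambda$ is connected and contains a triangle, so each arc of $\Lambda$ weighs $w_{ij}/2$.

The 3-packings in $\Gamma(i,j)$ now give $z=3w_{ij}/2$, and weight $w_{ij}/2$ for the two other arcs of $\Gamma(i,j)$. Arcs of coefficient 1 in $h$ therefore weigh $z/3$. The same compatibility argument gives weight $z/6$ to arcs of coefficient $1/2$.

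For (11), the pair $\{(i,j),(p,q)\}$ gives (i). As above, apart from $(i,q)$ and $(p,j)$, the arcs of $\Gamma(i,j)$ weigh $w_{ij}/2$ and those of $\Gamma(p,q)$ weigh $w_{pq}/2$. Complete $\{(i,q),(j,i)\}$ in turn by $(q,p)$, by $(t,j)$ for a fifth node $t$, and by $(p,j)$. This gives $w_{ij}=w_{pq}=w_{iq}=2w_{pj}$. □

## 5 The 3 edge-disjoint 3-paths polyhedron

### 5.1 Formulation

Let (3HOP3) be the system (1)–(4), (6)–(11) with $K=3$. To prove that it is complete we use, like [3], the method of Lovász (see [10]): we find an inequality of the system that all optimal solutions satisfy at equality.

**Until Theorem 2 is proved, suppose that $P_3(n)$ has a facet $F$ defined by no inequality of (3HOP3).** Let $wx\le z$ define $F$ as in Lemma 1. Each inequality of the system is strict at some vertex of $F$. Deleting arcs of weight zero gives:

> **(★)** Each of the inequalities (3), (4), (6)–(11) is strict for some positive tight packing. In particular, each row, each column and each $\Delta_{ij}$ is missed by some positive tight packing.

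The polyhedron and the system are invariant under renaming nodes and under reversing all arcs. Nodes named $1,2,3,4$ are always distinct.

### 5.2 Reduction to two arcs with distinct ends

**Lemma 4** *Let $\{e,f\}$ be tight, where $e=(1,2)$ and $f$ has no end in $\{1,2\}$. Let $T\subseteq\Gamma(e)$ be a tight 3-packing. Then:*

*(a) some compatible pair in $\Gamma(e)$ weighs more than $w_e$;*

*(b) $f$ conflicts with an arc of $T$.*

*Proof* Put $a=w_e$ and $b=w_f$. Necessarily $T=\{(1,j),(i,2),(2,1)\}$ with $i,j\notin\{1,2\}$. Call the weights of these arcs $\alpha,\beta,\rho$. Substitution in $T$ shows that $w_{1y}\le\alpha$ and $w_{y2}\le\beta$ for all $y\notin\{1,2\}$.

If (b) fails, then $\alpha+\beta$, $\alpha+\rho$ and $\beta+\rho$ are at most $a$. So are $w_{11}+\beta$, $\alpha+w_{22}$ and $w_{11}+w_{22}$, since both loops are compatible with $f$. Then (a) fails too. It therefore suffices to prove (a).

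Suppose that every compatible pair in $\Gamma(e)$ weighs at most $a$. Then so does every single arc of $\Gamma(e)$, and $\alpha,\beta,\rho\ge b$.

Split a tight packing $S$ into $S'=S\cap(\Gamma(e)\cup\{e\})$ and $S''=S\setminus S'$. Any one or two arcs of $S''$ weigh at most $b$, and $3b/2<z$, so $|S''|\le2$. Consequently,
$$|S'|=3,\qquad\text{or}\qquad w(S')=a\ \text{ and }\ w(S'')=b.\tag{13}$$
In the first case, $S'$ meets $R_1$ and $C_2$ and contains $(2,1)$.

If $\alpha>b$, then $\beta+\rho<a$ and $w_{22}\le a-\alpha<a$. By (13) every tight packing meets $R_1$, contradicting (★). So $\alpha=b$, symmetrically $\beta=b$, and $a=b+\rho$.

If $\rho>b$, then $w_{11}+w_{22}<2\rho$, and by symmetry we may assume $w_{22}<\rho$. A set $S'$ missing $\Delta_{12}$ then weighs at most $b+\max(b,w_{22})<a$. This again contradicts (★).

Hence $a=2b>0$, and every arc of $\Gamma(e)$ weighs at most $b$. By (13), a positive tight packing has $g_{12}=3$, or has $g_{12}=2$ and $w(S'')=b$. To contradict (★), it suffices to find one function $h$ in (12), for $(i,j)=(1,2)$, such that $h(S'')\ge1$ whenever the second case occurs.

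Let $Q$ be the set of arcs of weight $b$ compatible with $e$. It contains $f$, and its arcs pairwise conflict. The set $S''$ is either one arc of $Q$, or two compatible arcs that each conflict with all of $Q$. There are three cases.

- *$Q=\{f\}$ and $f=(p,q)$ is not a loop.* The last function in (12) works.
- *$Q$ contains opposite arcs $(p,q),(q,p)$.* Then $p,q\notin\{1,2\}$ and, after possibly exchanging $p$ and $q$, we have $Q\subseteq\Delta_{pq}$. A two-arc set $S''$ is $\{(p,p),(q,q)\}$. So $x(\Delta_{pq})$ works.
- *Otherwise* $Q$ lies in the row or the column of $f$, say in the row $R_p$, and $Q$ is a single loop or has at least two arcs. Every arc outside $R_p$ that conflicts with all of $Q$ then lies in $C_p$. Thus $S''$ meets $R_p$, and $x(R_p)-x_{p2}$ works. □

**Lemma 5** *No single arc has weight $z$. Hence both arcs of a tight pair are positive.*

*Proof* Suppose $w_e=z$. All other positive arcs lie in $\Gamma(e)$. If $e$ is a loop, a positive tight packing missing its row is a single non-loop arc. So we may assume $e=(1,2)$.

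A positive tight packing missing $R_1$ lies in $C_2\cup\{(2,1)\}$. Unless it is $\{(2,2)\}$, it extends to a tight 3-packing in $\Gamma(e)$. This contradicts Lemma 4(a), applied with a loop $f$ at a third node. Thus $w_{22}=z$, and symmetrically $w_{11}=z$. But these two loops are compatible. □

**Lemma 6** *Some tight pair of arcs has four distinct ends.*

*Proof* Suppose not. A tight pair exists by Lemma 1. We exclude its three possible shapes.

**Step 1: a loop $f=(1,1)$ and a non-loop $e=(2,3)$.** All positive arcs lie in $R_1\cup C_1\cup\Gamma(e)\cup\{e\}$. Every tight packing meets $R_1\cup C_1$. Indeed, otherwise its positive part is compatible with $f$, so by (E1) it is a 3-packing in $\Gamma(e)$, contradicting Lemma 4(b).

Let $S$ be any positive tight packing missing $R_1$. It contains an arc $(y,1)$. If $y\ne2$, exchanging this arc with $f$ shows by (E2) that $\{(y,1),e\}$ is tight, so $y=3$. Thus $S$ is of one of two kinds:

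1. $(3,1)\in S$, and $\{(3,1),e\}$ is tight;
2. $(2,1)\in S$, and the other arcs of $S$ lie in $C_3\cup\{(3,2)\}$.

Symmetrically, any positive tight packing $S'$ missing $C_1$ is of one of two kinds:

1. $(1,2)\in S'$, and $\{(1,2),e\}$ is tight;
2. $(1,3)\in S'$, and the other arcs of $S'$ lie in $R_2\cup\{(3,2)\}$.

They are not both of the first kind, since the positive arc $(3,1)$ would extend $\{(1,2),e\}$. Suppose both are of the second kind. From their multiset union, take out $(2,1)$, $(1,3)$ and one copy of $(3,2)$ if there is one. The arcs taken out form a packing, and the others form a packing missing $R_1\cup C_1$. The latter is tight by (E2), which is impossible.

By symmetry we may therefore assume that every such $S$ is of the first kind. By (E1) applied to $\{(3,1),e\}$, only $(1,1)$ and $(1,3)$ can be positive in $R_1$. A positive tight packing missing $\Delta_{13}$ then misses $R_1$ without containing $(3,1)$, a contradiction.

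**Step 2: a path $\{(1,2),(2,3)\}$.** All positive arcs lie in $R_1\cup R_2\cup C_2\cup C_3$. Put
$$\alpha=\max_{y\notin\{2,3\}}w_{1y},\qquad \alpha'=\max_{y\notin\{1,2,3\}}w_{1y},\qquad \beta=\max_{y\notin\{1,2\}}w_{y3}.$$
By Step 1 and our assumption, $\alpha<w_{12}$ and $\beta<w_{23}$.

We claim that a positive tight packing $S$ missing $R_2$ contains $(3,2)$. Suppose it does not.

- If $(1,2)\in S$, then $w(S)\le w_{12}+\beta<z$.
- If $(1,3)\in S$, then $S=\{(1,3),(y,2)\}$ has four distinct ends.
- Otherwise, the arcs of $S$ in $R_1\cup C_2$ are compatible with $(2,3)$, so again $w(S)\le w_{12}+\beta<z$.

This proves the claim, and (★) gives $w_{32}>0$. Symmetrically, a positive tight packing missing $C_2$ contains $(2,1)$. Such a packing exists. It is not $\{(2,1),(1,3)\}$, which $(3,2)$ would extend. Hence $z\le w_{21}+\alpha'+\beta$.

For $y\notin\{1,2,3\}$ we also have $w_{12}+w_{2y}+\beta\le z$. Therefore
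$$w_{21}+\alpha'\ \ge\ w_{12}+w_{2y}\ >\ \alpha+w_{2y},$$
and in particular $w_{21}>w_{2y}$.

It follows that no tight packing contains both $(3,2)$ and such an arc $(2,y)$. If it missed $C_1$, we could replace $(2,y)$ by the heavier $(2,1)$. If its third arc were in $C_1$, that arc would weigh at most $\alpha$, and the packing of $(3,2)$, $(2,1)$ and an arc attaining $\alpha'$ would be heavier. Symmetrically, no tight packing contains both $(2,1)$ and an arc $(y,2)$ with $y\notin\{1,2,3\}$.

Consider a tight packing containing an arc $(y,2)$ with $y\notin\{2,3\}$. It meets $R_2$ by the claim, and it contains neither $(2,1)$ nor $(2,2)$. Together with the symmetric statement, this shows that
$$\sum_{y\notin\{2,3\}}x_{y2}-\sum_{y\notin\{1,2\}}x_{2y}$$
vanishes on $F$. This function takes both signs on $P_3(n)$, which is impossible when $F$ is a facet.

**Step 3: two loops $(1,1),(2,2)$.** A positive tight packing $S$ missing $R_1$ lies in $C_1\cup R_2\cup C_2$. By (E1) it contains an arc $(y,1)$. If $y\ne2$, then $\{(y,1),(2,2)\}$ is tight by (E2), contradicting Step 1. If $y=2$, then $S$ is a path with two arcs, contradicting Step 2. □

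### 5.3 The weights around a tight pair

Fix a tight pair $e_1=(1,2)$, $e_2=(3,4)$, with weights $a,b>0$. Call $(1,4)$ and $(3,2)$ the *cross arcs*, and let $\Lambda_s$ be $\Gamma(e_s)$ without the cross arcs. Every positive arc is $e_1$, $e_2$, a cross arc, or an arc of $\Lambda_1\cup\Lambda_2$.

This setting has two symmetries, and both exchange the cross arcs. One exchanges $e_1$ and $e_2$. The other reverses all arcs and swaps $1\leftrightarrow2$ and $3\leftrightarrow4$.

The arcs of $\Lambda_1$ are compatible with $e_2$. So a packing of at most two arcs in $\Lambda_1\cup\{e_1\}$ weighs at most $a$. Call it *1-full* if it is positive and weighs exactly $a$. Define *2-full* likewise, with $\Lambda_2\cup\{e_2\}$ and $b$. Lemma 4(b) gives:

> **(Z)** No tight packing is contained in $\Lambda_1$ or in $\Lambda_2$. A positive tight packing without cross arcs is the union of a 1-full and a 2-full packing.

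**Lemma 7** *We have $w_{21}>0$ and $w_{43}>0$.*

*Proof* Suppose $w_{43}=0$. If one 2-full packing missed $R_3$ and another missed $C_4$, they would be two compatible arcs of $\Lambda_2$, each of weight $b$. So by symmetry we may assume that every 2-full packing meets $R_3$.

By (Z), a positive tight packing missing $R_3$ contains $(1,4)$. Thus $c:=w_{14}>0$, and this packing extends to a tight packing
$$S=\{(1,4),(2,2)\}\quad\text{or}\quad S=\{(1,4),(i,2),(2,1)\},\quad i\notin\{1,2,3\}.$$

No positive tight packing contains $(3,2)$ and misses $C_4$. Otherwise it would extend to a tight packing $T=\{(3,2),(1,1)\}$ or $T=\{(3,2),(1,j),(2,1)\}$ with $j\notin\{1,2,4\}$. Take out of $S$ and $T$ both cross arcs and one copy of $(2,1)$ if there is one. By (E2), the remaining arcs would form a tight packing in $\Lambda_1$, contradicting (Z).

A positive tight packing missing $C_4$ therefore has no cross arc. By (Z), some arc $f=(3,j)\in\Lambda_2$ has weight $b$. For any such $f$, the pair $\{e_1,f\}$ is tight. As $f$ is compatible with $(1,4)$ and $(2,2)$, (E1) shows that $S$ has three arcs. Lemma 4(b) then forces $j=1$. We obtain the following bounds.

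- $w_{31}=b$, and $w_{3j}<b$ for $j\notin\{1,2,4\}$.
- The arcs of $\Lambda_2\cap C_4$ have weight zero, by (E1) applied to $\{e_1,(3,1)\}$.
- $w_{1j}<c$ for $j\notin\{1,2,4\}$. Otherwise, substituting $(1,j)$ for $(1,4)$ in $S$ contradicts (Z).
- $w_{y2}\le a-c$ for $y\ne1$. For $y\neq3$, use the packing $\{(1,4),(3,1),(y,2)\}$. For $y=3$, note that $(3,2)$ can replace $(i,2)$ in $S$.

We show that every positive tight packing has two arcs in $\Delta_{12}\cup\{(1,4),(3,1),(3,4)\}$.

Suppose it has no cross arc. Its 2-full part is $\{(3,1)\}$ or $\{(3,4)\}$. Its 1-full part meets $\Delta_{12}$, as it would otherwise weigh less than $c+(a-c)$.

Suppose it contains $(1,4)$. Then it contains $(2,1)$ or $(3,1)$, as it would otherwise weigh less than $c+(a-c)+b$.

Finally, if it contains $(3,2)$ but not $(1,4)$, then it misses $C_4$, which was excluded.

This contradicts (★) for (6) with $(i,j,p,q)=(1,2,3,4)$. □

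**Lemma 8** *We have $w_{21}<a$ and $w_{43}<b$.*

*Proof* Suppose $w_{43}=b$. Split a positive tight packing $S$ into $S'=S\cap(\Gamma(e_1)\cup\{e_1\})$ and $S''=S\setminus S'$. Both $\{e_1,(3,4)\}$ and $\{e_1,(4,3)\}$ are tight, so
$$S''\subseteq\{(3,3),(3,4),(4,3),(4,4)\},\qquad w(S'')\le b.$$

Suppose first that all compatible pairs in $\Gamma(e_1)$ weigh at most $a$. By Lemma 4(a), $|S'|\le2$, so $w(S'')=b$. Since $w_{33}+w_{44}\le b$, we may assume $w_{33}<b$. Then every such $S$ meets $\Delta_{43}$, contradicting (★).

So some compatible pair in $\Gamma(e_1)$ weighs more than $a$. Any such pair has an arc conflicting with $(3,4)$ and an arc conflicting with $(4,3)$. It is therefore $\{(1,4),(4,2)\}$ or $\{(1,3),(3,2)\}$. Exchanging 3 and 4 if necessary, assume $c+c'>a$, where $c=w_{14}$ and $c'=w_{42}$. This pair is compatible with $(3,3)$, so $w_{33}<b$.

Every other arc of $\Gamma(e_1)$ weighs at most $a-c'<c$ if it lies in $R_1\cup\{(2,1)\}$, and at most $a-c<c'$ if it lies in $C_2\cup\{(2,1)\}$.

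Suppose $S$ does not contain both $(1,4)$ and $(4,2)$. Then $|S'|\le2$, since otherwise $\{(1,4),(4,2),(2,1)\}$ would be heavier than $S$. Also $w(S')\le a$, since a packing of at most two of the other arcs of $\Gamma(e_1)$ weighs at most $2a-c-c'<a$.

Hence $w(S')=a$ and $w(S'')=b$. So $S'$ contains one of $(1,2),(1,4),(4,2)$, and $S''$ meets $\Delta_{43}$. Every positive tight packing thus satisfies (6) at equality for $(i,j,p,q)=(4,3,1,2)$, contradicting (★). □

**Lemma 9** *Every arc of $\Lambda_1$ weighs less than $a$, and every arc of $\Lambda_2$ weighs less than $b$.*

*Proof* The non-loop arcs of $\Lambda_2$ other than $(4,3)$ are compatible with $(4,3)$. By Lemmas 7 and 8 and symmetry, it remains to exclude $w_{33}=b$.

In that case $\{e_1,(3,3)\}$ is tight, so the arcs of $\Lambda_2\cap C_4$ have weight zero. Every 2-full packing then meets $R_3$. By (Z), a positive tight packing $S$ missing $R_3$ contains $(1,4)$. It does not contain $(4,3)$, which could be replaced by the heavier $(3,3)$. So $S$ lies in $\Gamma(e_1)$ and is compatible with $(3,3)$. This contradicts (E1) or Lemma 4(b). □

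### 5.4 The complete description

**Theorem 2** *For every $n$, the system (3HOP3) is a complete description of $P_3(n)$. For every simple graph $G$, it describes $P_3(G)$ once the variables that represent no path of $G$ are set to zero. For $n\ge21$ the description of $P_3(n)$ is minimal, and the number of facets is*
$$4n(n-1)(n-2)(n-3)+2n(n-1)(n-2)+2n^2+n.$$

*Proof* Let first $n\ge21$, and keep the facet $F$ and the notation above.

The only arcs conflicting with both $(2,1)$ and $(4,3)$ are $(2,3)$ and $(4,1)$, and these have weight zero. So a positive compatible pair containing a cross arc can be extended by $(2,1)$ or $(4,3)$. By Lemma 7, such a pair is not tight. Together with (Z) and Lemma 9, this leaves five types of positive tight packings:

1. $\{e_1,e_2\}$;
2. $e_1$ with two arcs of $\Lambda_2$, or $e_2$ with two arcs of $\Lambda_1$;
3. both cross arcs, with $(2,1)$ or $(4,3)$;
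4. $(1,4)$ with two arcs of $\Lambda_1\cup\Lambda_2$;
5. $(3,2)$ with two arcs of $\Lambda_1\cup\Lambda_2$.

Types 1–4 satisfy $g_{12}+g_{34}-x_{32}=4$. By (★) for (11), type 5 occurs. By symmetry, so does type 4.

Let $S$ and $T$ be arbitrary positive tight packings of types 4 and 5. Their four non-cross arcs, counted with multiplicity, have total weight
$$2z-w_{14}-w_{32}\ \ge\ z+\max(w_{21},w_{43}).\tag{14}$$

Suppose $S$ has two arcs in $\Lambda_1$. They are $(2,1)$ and some $(i,2)$, and the latter is compatible with every arc of $T\cap\Lambda_1$. By (14), $(i,2)$ and the two non-cross arcs of $T$ weigh at least $z$. If all three lie in $\Lambda_1$, this contradicts (Z). Otherwise they split into a compatible pair in one of $\Lambda_1,\Lambda_2$ and a single arc in the other, which contradicts Lemma 9.

By symmetry, it follows that
$$S=\{(1,4),s_1,s_2\},\qquad T=\{(3,2),t_1,t_2\},\qquad s_1,t_1\in\Lambda_1,\quad s_2,t_2\in\Lambda_2.$$
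Here $s_1\in C_2\cup\{(2,1)\}$ and $t_1\in R_1\cup\{(2,1)\}$. These two arcs are compatible unless one of them is $(2,1)$. By Lemmas 7 and 9, in either case $w_{s_1}+w_{t_1}<a+w_{21}$.

Now (14) gives $w_{s_2}+w_{t_2}>b$, and symmetrically $w_{s_1}+w_{t_1}>a$. So neither pair is compatible. This forces
$$t_1\in\{(1,1),(2,1)\},\qquad s_2\in\{(3,3),(4,3)\},\qquad t_2\in\{(4,4),(4,3)\},$$
with at least one of $s_2,t_2$ equal to $(4,3)$.

By symmetry, assume $w_{33}\ge w_{44}$. Then
$$w_{43}+\max(w_{43},w_{33})>b.\tag{15}$$
Every arc of $\Lambda_2\cap C_4$ weighs less than $w_{43}$. For a non-loop arc this follows from (15), because the arc is compatible with both $(4,3)$ and $(3,3)$. For the loop, $w_{44}\ge w_{43}$ and (15) would give $w_{33}+w_{44}>b$.

This has two consequences. First, $t_2=(4,3)$, since $(4,3)$ could otherwise replace $(4,4)$ in $T$. Second, two compatible arcs of $\Lambda_2\setminus\Delta_{34}$ weigh less than $(b-w_{43})+w_{43}$, so every 2-full packing meets $\Delta_{34}$.

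All five types therefore satisfy $g_{12}(x)+x(\Delta_{34})=3$, contradicting (★) for (9). So $F$ does not exist, and (3HOP3) describes $P_3(n)$. Minimality and the count follow from Proposition 3.

For $n<21$, add new nodes and set their variables to zero. It remains to see that an inequality with a new index is implied by those without. This is clear for (3) and (4). For (6), the remaining support lies in two rows, or in $\Delta_{ij}$ and one further arc.

For (7)–(11), note that (2) and (3) give $g_{uv}\le3$, and $g_{uv}\le1$ if $u$ or $v$ is new. These bounds suffice if $i$ or $j$ is new. Otherwise they suffice together with one inequality (7) or (8) on old nodes.

Finally, $P_3(G)$ is the face of $P_3(n)$ described in Section 2. □

## 6 Conclusion

In path variables, the 3 edge-disjoint 3-paths polyhedron has an explicit description with $O(n^4)$ inequalities, and this order is attained by complete graphs. For every fixed $K\ge2$, the number of facets remains polynomial in $n$.

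For $K\ge4$, Theorem 1 reduces the description to the single polytope $\Pi_K$, but we do not list the facets of $\Pi_K$. The exact exponent of $n$ also remains open for $K\ge4$. It lies between $2K-2$ and $5K-5$, and the lower value is the true one for $K=2$ and $K=3$.
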